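# Tight Bounds for $k$-means++ with Approximate Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal and Garg [9] analysed $k$-means++ seeding for distance measures that have $\alpha$-approximate symmetry, a $\beta$-approximate triangle inequality and the Centroid property. They obtained an $8/(\alpha\beta)^2$-approximation with probability $\Omega(1/k)$ whenever the optimal costs with $k-1$ and $k$ centers differ by a factor of at least $1+32/(\alpha\beta)^4$. We determine, up to absolute constants, how far both numbers can be reduced in the worst case over such distance measures. For both the answer is
$$K=\min\{\alpha^{-3},\ (\alpha\beta)^{-1},\ \beta^{-3}\}.$$
Separation $O(K)$ gives an $O(K)$-approximation with probability at least $1/(2k)$. Conversely, once $K$ exceeds an absolute constant, we construct Bregman divergences on boxes of dimension $O(k)$ showing that neither bound can be lowered. However strong the separation, the probability of a $cK$-approximation, for an absolute constant $c>0$, can be as small as $8^{-k}$. With separation below $cK$, no constant factor can be guaranteed with probability $\Omega(1/k)$. The Centroid property turns out to be unnecessary, and without it the tight bound is $1/(\alpha\beta^2)$. Finally, for Bregman divergences that are $\mu$-similar on all of $\mathbb{R}^d$, we show that the worst expected ratio over all dimensions is $\Theta(\mu^{-3/4}\log k)$. This improves the $O(\mu^{-2}\log k)$ bound of Ackermann and Blömer.

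## 1 Introduction

Let $D:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ satisfy $D(x,x)=0$ for all $x$. A data set is a finite multiset $P$ of points of $\mathcal X$. The cost of a set $C\subseteq \mathcal X$ of centers is
$$\phi_C(P)=\sum_{p\in P}D(p,C),\qquad D(p,C)=\min_{q\in C}D(p,q).$$
Write $\Delta_i(P)$ for the least cost achievable with $i$ centers. We assume that optimal solutions exist and that $\Delta_k(P)>0$. We call $P$ *$\gamma$-separable* if $\Delta_{k-1}(P)\ge(1+\gamma)\Delta_k(P)$. The seeding algorithm is the following.

> (**SampAlg**) Start with one uniformly random point of $P$ as the set $C$. Then, $k-1$ times, draw $p\in P$ with probability $D(p,C)/\phi_C(P)$ and add it to $C$.

This algorithm is often run with distances that are far from being metrics. We ask how much that costs.

*Previous work.* For the squared Euclidean distance, Ostrovsky et al. [15] introduced the separation condition, and Arthur and Vassilvitskii [4] proved an expected ratio of $8(\ln k+2)$. The constant was lowered in [12, 10], and Reddy [16] has found the exact ratio. Kaplan and Naori [10] also treat powers of metrics. Brunsch and Röglin [7] and Bhattacharya et al. [6] gave Euclidean instances with exponentially small success probability. All of these results concern symmetric distances. For $\mu$-similar Bregman divergences, Ackermann and Blömer [1, 2] proved an expected ratio of $O(\mu^{-2}\log k)$ and studied separable data.

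Jaiswal and Garg [9] replaced $\mu$-similarity by three axioms. Throughout, $0<\alpha,\beta\le 1$, and we write $L=1/\alpha$ and $B=1/\beta$.

**Definition 1 ($\alpha$-approximate symmetry).** *$D(x,y)\le L\cdot D(y,x)$ for all $x,y$. We also say that $D$ has asymmetry at most $L$.*

**Definition 2 ($\beta$-approximate triangle inequality).** *$D(x,z)\le B\cdot(D(x,y)+D(y,z))$ for all $x,y,z$. We also say that $D$ has triangle constant at most $B$.*

**Definition 3 (Centroid property).** *The domain $\mathcal X$ is convex, and every finite multiset $A$ with mean $m(A)$ satisfies $\sum_{p\in A}D(p,q)=\Delta_1(A)+|A|\cdot D(m(A),q)$ for all $q\in\mathcal X$.*

The Bregman divergence $f(p)-f(q)-\langle\nabla f(q),p-q\rangle$ of a differentiable convex function $f$ always has the Centroid property [5].

Under the three axioms, [9] obtains the factor $8(LB)^2$ with probability $\Omega(1/k)$ on $32(LB)^4$-separable data. Under the first two, it obtains the factor $16(LB)^2$ with probability $4^{-k}$ on all data. We know of no earlier matching lower bounds in terms of $\alpha$ and $\beta$.

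*Our contribution.* Put $K=\min\{L^3,LB,B^3\}$. Our main result shows that $K$ is a barrier for both the approximation factor and the separation.

**Theorem 1 (Main Theorem).** *There are absolute constants $c,K_0>0$ such that the following holds whenever $K\ge K_0$. In each part, the instance uses a Bregman divergence on $[0,1]^{3(k-1)}$ that satisfies Definitions 1–3.*

1. *For every $k\ge2$ and $\gamma>0$, there is a $\gamma$-separable instance on which **SampAlg** gives a $cK$-approximation with probability at most $8^{-k}$.*
2. *For every $\gamma>0$ and every $k\ge k_0(\alpha,\beta,\gamma)$, there is a $\gamma$-separable instance on which **SampAlg** gives a $(cK\ln k)$-approximation with probability at most $k^{-cK/(1+\gamma)}$.*
3. *For every $k\ge 2$, there is an instance on which the expected ratio is at least $cK\ln k$.*

If $1+\gamma<cK$, part 2 rules out a constant factor with probability $\Omega(1/k)$, even when all constants may depend on $\alpha$ and $\beta$.

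Section 3 proves matching upper bounds, and Section 4 gives both directions without the Centroid property. The table summarizes these results. The constants hidden in $\Theta(\cdot)$ are absolute, and the middle column assumes $K\ge K_0$.

| | Bound in [9] | With Centroid property | Without it |
|---|---|---|---|
| Separation needed for probability $\Omega(1/k)$ | $32(LB)^4$ | $\Theta(K)$ | $\Theta(LB^2)$ |
| Factor on separable data, probability $\Omega(1/k)$ | $8(LB)^2$ | $\Theta(K)$ | $\Theta(LB^2)$ |
| Factor on all data, probability $\Omega(4^{-k})$ | $16(LB)^2$ | $\Theta(K)$ | $\Theta(LB^2)$ |
| Expected ratio, $k\ge 2$ | | $\Theta(K\log k)$ | $\Theta(LB^2\log k)$ |

Section 5 treats $\mu$-similar divergences.

The cubic terms in $K$ arise because, under the Centroid property, each of the other two axioms implies the other with a quadratic loss. A qualitative connection between them is known for convex functions on $\mathbb R^d$, through the engulfing property from Monge–Ampère theory [3, 8]; see also [11]. We show that on convex domains the quadratic loss is unavoidable in both directions.

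*Techniques.* Each cluster of our instance consists of a *core* and a *decoy*. The decoy attracts nearly all of the cluster's sampling probability, yet it is a poor center. This pattern comes from the Euclidean example of Makarychev et al. [12], which is also used in [10, 16] and loses a factor of 5. Our count of wasted samples follows the approach of [7].

The main work is to build distances for which the decoy does the greatest possible damage. One divergence has asymmetry $O(\ell)$ but violates the triangle inequality by a factor $\Omega(\ell^2)$, and it makes the decoy attractive. A second has triangle constant $O(b)$ but asymmetry $\Omega(b^2)$, and it makes the decoy expensive. We place them in separate coordinates. Their effects then multiply, while the sum need only satisfy the axioms term by term.

## 2 Proof of Theorem 1

We start with the relation between the axioms.

**Lemma 1.** *Let $D$ have the Centroid property. If its asymmetry is at most $L$, then its triangle constant is at most $3L^2$. If its triangle constant is at most $B$, then its asymmetry is at most $4B^2$.*

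*Proof.* Let $m$ be the midpoint of $x$ and $z$, and put $J=\Delta_1(\{x,z\})=D(x,m)+D(z,m)$. For any $y$,
$$J\le D(x,y)+D(z,y)\le L\,(D(x,y)+D(y,z)).$$
The Centroid property with center $z$ gives $D(x,z)=J+2D(m,z)\le(1+2L)J$. This proves the first statement.

For the second, let $N=\lceil 2B\rceil$, and let $m$ be the mean of one copy of $x$ and $N-1$ copies of $z$. The Centroid property with centers $x$ and $z$ gives, respectively,
$$D(x,m)\le(N-1)D(z,x),\qquad N\cdot D(m,z)\le D(x,z).$$
Hence $D(x,z)\le B(D(x,m)+D(m,z))\le 2B^2D(z,x)+D(x,z)/2$. □

The next two lemmas show that both exponents are sharp.

Let $\ell\ge2$ be a power of two, and let $T=\{1,\frac12,\frac14,\dots,\frac1\ell\}$. For $\tau\in T$ and $(u,v)\in[0,1]^2$, define
$$w_\tau(u,v)=u+\frac{\tau}{\ell}+\tau^2v,\qquad s_\tau(u,v)=\frac{v}{w_\tau(u,v)},\qquad m_\tau=\begin{cases}\ell&\text{if }\tau>1/\ell,\\ \ell^2&\text{if }\tau=1/\ell.\end{cases}$$
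Let $E$ be the Bregman divergence of the convex function $v^2+\sum_\tau m_\tau\tau^4v^2/w_\tau$. The tangent plane of $v^2/w_\tau$ at $q$ is $2s_\tau(q)v-s_\tau(q)^2w_\tau$. Therefore
$$E(p,q)=(v_p-v_q)^2+\sum_{\tau\in T}E_\tau(p,q),\qquad E_\tau(p,q)=m_\tau\tau^4\,w_\tau(p)\,\big(s_\tau(p)-s_\tau(q)\big)^2. \tag{1}$$
Identities of this kind are studied in [14]. The term $\tau=1/\ell$ violates the triangle inequality by a factor of order $\ell^2$, but its asymmetry is also of order $\ell^2$. The other terms bring the asymmetry down without removing the violation.

**Lemma 2.** *$E$ has asymmetry at most $2^{14}\ell$. The points $x=(1,0)$, $y=(0,0)$ and $z=(0,1)$ satisfy*
$$E(x,y)=E(y,x)=0,\qquad 1\le E(y,z)\le4,\qquad \ell^2/4\le E(x,z)\le4\ell^2.$$

*Proof.* We have $s_\tau(x)=s_\tau(y)=0$ and $\frac12\le\tau^2s_\tau(z)\le1$. So (1) gives $E(x,y)=E(y,x)=0$, and
$$1\le E(y,z)\le1+\sum_\tau \frac{m_\tau\tau}{\ell}\le4,\qquad \frac{m_{1/\ell}}{4}\le E(x,z)\le1+2\sum_\tau m_\tau\le4\ell^2.$$

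For the asymmetry, fix $p=(u,r)$ and $q=(u',v)$. Call $\tau$ *bad* if $w_\tau(p)>10\ell\, w_\tau(q)$. By (1), the quadratic term and the terms that are not bad contribute at most $10\ell\,E(q,p)$ to $E(p,q)$. We may therefore assume that a bad index exists.

Since $w_\tau(p)\le u+2\tau$ and $\tau\le\ell\,w_\tau(q)$, every bad $\tau$ satisfies $u>8\ell\,w_\tau(q)$. It follows that
$$\tau\le u/8,\qquad w_\tau(p)\le2u,\qquad u\ge8/\ell,\qquad u'\le 1/(8\ell). \tag{2}$$
Put $t=\ell uv$ and $g=t\cdot\min\{1,t\}$. By (2), $v\le\min\{1,t/8\}$, so $v^2\le tv\le g$.

We have $0\le s_\tau(p)\le r/u$ and $0\le \tau^2s_\tau(q)\le\min\{1,\ell\tau v\}$. For bad $\tau$, (1) and (2) then give
$$E_\tau(p,q)\le m_\tau\tau^3r^2+2u\,m_\tau\min\{1,\ell\tau v\}^2.$$
The first summands add up to at most $2\ell r^2$. For $\tau=1/\ell$, the second summand is $2\ell tv\le2\ell g$. For the other bad indices, use $\min\{1,\ell\tau v\}^2\le\ell\tau v\cdot\min\{1,t\}$. These indices sum to at most $u$, so their second summands add up to at most $2\ell g$. Using $r^2\le 2(r-v)^2+2v^2$, we get
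$$\sum_{\tau\text{ bad}}E_\tau(p,q)\le2\ell r^2+4\ell g\le4\ell(r-v)^2+8\ell g. \tag{3}$$

*Claim.* $E(q,p)\ge g/1280$.

*Proof.* Since $8/\ell\le u\le1$, some $\sigma\in T$ satisfies $4\sigma^2\le u<16\sigma^2$. Then $\sigma\le 1/2$, and (2) gives $\ell\,w_\sigma(q)\le1+t/4$. If $s_\sigma(p)\le s_\sigma(q)/2$, then
$$E_\sigma(q,p)\ge\frac{\ell\sigma^4v^2}{4w_\sigma(q)}\ge\frac{t^2}{256(4+t)}\ge\frac g{1280}.$$
Otherwise $r\ge u\,s_\sigma(p)>u\,s_\sigma(q)/2\ge 2t/(4+t)$. As $r\le1$, this forces $t<4$, and so $r\ge t/4$. Hence $E(q,p)\ge(r-v)^2\ge t^2/64\ge g/64$. □

Combining (3) with the claim gives $E(p,q)\le(10+4+8\cdot1280)\,\ell\,E(q,p)\le2^{14}\ell\,E(q,p)$. □

For the second divergence, let $b\ge4$ and define
$$\rho=b^2\text{ on }[0,b^{-2}],\qquad \rho=1\text{ on }(b^{-2},b^{-1}],\qquad \rho=b^{-2}\text{ on }(b^{-1},1].$$
Let $G(p,q)=\int_q^p(p-t)\rho(t)\,dt$. This is the Bregman divergence on $[0,1]$ of a function with second derivative $\rho$.

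**Lemma 3.** *$G$ has triangle constant at most $6b$, and $G(1,0)\ge(b^2/2)\cdot G(0,1)$.*

*Proof.* Integration gives $G(0,1)\le 3/(2b^2)$ and $G(1,0)\ge1-b^{-2}\ge3/4$. This proves the second statement.

Fix $x,y,z$ and put $Q=G(x,y)+G(y,z)$. Then $G(x,z)=Q+(x-y)\int_z^y\rho$. The last term is positive only if $y$ lies between $x$ and $z$, so assume that it does. Let $m$ be the $\rho$-mass between $y$ and $z$. It suffices to show that $|x-y|\,m\le5bQ$.

Suppose first that, for some $\rho_0>0$, we have $\rho\ge\rho_0$ between $x$ and $y$ and $\rho\le b^2\rho_0$ between $y$ and $z$. Then
$$Q\ge\frac{\rho_0(x-y)^2}{2}+\frac{m^2}{2b^2\rho_0}\ge\frac{|x-y|\,m}{b}. \tag{4}$$

The only remaining case is $z<y<x$ with $z<b^{-2}$ and $x>b^{-1}$. Write $m=m_1+m_2$, where $m_1\le1$ is the part of the mass that lies in $[0,b^{-2}]$. If $m_2>0$, then (4) with $b^{-2}$ in place of $z$ gives $(x-y)m_2\le bQ$, because $G(y,b^{-2})\le G(y,z)$. For $m_1$ there are two cases.

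- If $y\ge1/(2b)$, this mass is at distance at least $1/(4b)$ from $y$, so $G(y,z)\ge m_1/(4b)$.
- If $y<1/(2b)$, then $G(x,y)\ge\int_y^{1/b}(x-t)\,dt\ge(x-y)/(4b)$.

In both cases $(x-y)m_1\le4bQ$. □

We now describe the data. Points may have rational weights, since clearing denominators changes neither the sampling probabilities nor any ratio of costs. Fix $\delta=2^{-16}$, $c_1=\delta/192$ and $M=k-1$.

**Definition 4 (Star).** *An $(H,U)$-star consists of a hub $h$ and $M$ pairs, with positive distances between all $2M+1$ locations. Pair $i$ has a decoy $x_i$ of weight $1$ and a core $y_i$ of weight $n$. The hub has weight at least $n$ and carries at least a $1-2^{-7M}$ fraction of the total weight. For some numbers $a,R,S$, the following hold.*

- *(S1) $D(y_i,x_i)=a$, $\;D(y_i,h)=R\ge a$ and $D(x_i,h)=S$. Moreover $H=na$ and $U=nR+S$.*
- *(S2) $D(p,q)\ge D(p,h)$ whenever $p$ and $q$ belong to different pairs.*
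- *(S3) $nR\le\delta S$.*
- *(S4) $0<\Delta_k\le M$ and $\Delta_{k-1}\ge c_1U$.*

**Lemma 4.** *If $K\ge K_0$, there is a number $H=\Theta(K)$, depending only on $\alpha$ and $\beta$, with the following property. For all $k\ge2$ and $U\ge H/c_1$, there is an $(H,U)$-star for a Bregman divergence on $[0,1]^{3M}$ that satisfies Definitions 1–3.*

*Proof.* Let $\ell$ be the largest power of two that is at most $2^{-15}\min\{L,\sqrt B\}$, and let $b=\min\{B,\sqrt L\}/12$. Since $L,B\ge K^{1/3}$, a large enough $K_0$ ensures that $\ell\ge2$ and $b\ge4$. By Lemmas 1–3, both $E$ and $G$ have asymmetry at most $L$ and triangle constant at most $B$. Also
$$\ell^2b^2=\Theta\big(\min\{L^2,B\}\cdot\min\{B^2,L\}\big)=\Theta(K).$$

Divide the coordinates into $M$ blocks $(u,v,t)$. For a parameter $\lambda$, let $D$ be the sum over all blocks of
$$\lambda\, E\big((u,v),(u',v')\big)+\frac{(u-u')^2}{2}+\frac{G(t,t')}{2\,G(0,1)}.$$
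This is the Bregman divergence of a strictly convex function. It satisfies Definitions 1 and 2 because every summand does.

Let $h$ equal $(0,1,1)$ in every block. Let $y_i$ and $x_i$ agree with $h$ outside block $i$. In block $i$, let $y_i=(0,0,1)$ and $x_i=(1,0,0)$. By Lemmas 1–3,
$$D(x_i,y_i)=1,\qquad a=\frac12+\frac{G(1,0)}{2G(0,1)}=\Theta(b^2),\qquad \lambda\le R\le4\lambda,\qquad \frac{\lambda\ell^2}{4}\le S\le4\lambda\ell^2+1.$$
Take $n=\delta\ell^2/16$ and $\lambda\ge a$, and make the hub heavy enough. Then (S1) and (S3) hold, and $H=na=\Theta(K)$. Since $\lambda\ge1$, we also have
$$U\le6\lambda\ell^2=96\,n\lambda/\delta. \tag{5}$$
If $p$ is in pair $i$ and $q$ is in another pair, then block $i$ alone contributes $D(p,h)$ to $D(p,q)$. This gives (S2).

The centers $h,y_1,\dots,y_M$ have cost $M$, and $\Delta_k>0$ because there are more than $k$ locations. With $k-1$ centers, two of $h,y_1,\dots,y_M$ share their nearest center. Each of the two has weight at least $n$, and in some block their $v$-coordinates are $0$ and $1$. The quadratic term of (1) then gives $\Delta_{k-1}\ge n\lambda/2$, which is at least $c_1U$ by (5). So (S4) holds.

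Finally, $U$ is continuous and unbounded as a function of $\lambda$. By (5), it is at most $H/c_1$ when $\lambda=a$. Hence every value $U\ge H/c_1$ occurs. □

It remains to follow the algorithm on a star.

**Lemma 5.** *Consider an $(H,U)$-star, and put $\theta=HM/(8U)$.*

*(a) **SampAlg** gives an $(H/4)$-approximation with probability at most $8^{-k}$.*

*(b) If $k$ is large enough in terms of $\theta$ alone, it gives an $(\frac{H}{160}\ln k)$-approximation with probability at most $k^{-\theta/20}$.*

*Proof.* The first center is $h$, except with probability at most $2^{-7M}$. Condition on its being $h$. By (S1) and (S2), a pair that contains no center (an *untouched* pair) costs $U$, and a pair in which only the decoy was chosen costs $H$.

Call a step *lucky* if it picks the core of an untouched pair. By (S3), each of the $M$ remaining steps is lucky with probability at most $\delta$, whatever the history. So the number $J$ of lucky steps satisfies
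$$\mathbf{Pr}[J\ge j]\le2^M\delta^{j}. \tag{6}$$

(a) A core that is not chosen in a lucky step uses up two steps. So if $J<M/2$, then at most $J+(M-J)/2<3M/4$ cores are chosen. The cost then exceeds $HM/4\ge(H/4)\Delta_k$. By (6), the success probability is at most $2\cdot2^{-7M}\le8^{-k}$.

(b) Call a step a *miss* if it picks from a pair that already contains a center. At the end, the number of untouched pairs equals the number of misses. Put $j_0=(\theta/20)\ln k$. With more than $j_0$ misses, the cost exceeds $j_0U=(HM/160)\ln k$. We therefore bound the probability of the event $\mathcal E$ that there are at most $j_0$ misses and at most $M/4$ lucky steps.

Number the steps $t=M,M-1,\dots,1$, and consider those with $\sqrt M\le t\le M/4$. Call the history before step $t$ *regular* if it has at most $j_0$ misses and at most $M/4$ lucky steps. For large $k$, a regular history has at most $t+j_0\le2t$ untouched pairs. It also has at least $M-t-2j_0-M/4\ge M/4$ pairs in which only the decoy was chosen. Step $t$ is then a miss with probability at least
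$$\frac{HM/4}{HM/4+2tU}=\frac{\theta}{\theta+t}\ge\frac{\theta}{2t}.$$

Let $Z$ count the steps in this range that are misses or follow an irregular history. Each step is counted with conditional probability at least $\theta/(2t)$. For large $k$, these bounds sum to at least $(\theta/5)\ln k$. Thus
$$\mathbf{Exp}[2^{-Z}]\le\prod_t\Big(1-\frac{\theta}{4t}\Big)\le k^{-\theta/10}.$$
On $\mathcal E$ we have $Z\le j_0$, so Markov's inequality gives $\mathbf{Pr}[\mathcal E]\le2^{j_0}k^{-\theta/10}\le k^{-\theta/16}$. By (6), the success probability is at most $k^{-\theta/16}+2^{-3M}+2^{-7M}$. This is at most $k^{-\theta/20}$ for large $k$. □

*Proof of Theorem 1.* We use the stars of Lemma 4. By (S4), a star is $\gamma$-separable when $c_1U\ge(1+\gamma)M$.

For part 1, take $U=\max\{H,(1+\gamma)M\}/c_1$ and apply Lemma 5(a).

For part 2, take $U=(1+\gamma)M/c_1$, which is allowed once $M\ge H$. Then $\theta=c_1H/(8(1+\gamma))$ does not depend on $k$, and Lemma 5(b) applies.

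For part 3, take $U=HM/c_1$, so that $\theta=c_1/8$ is an absolute constant. When $k$ exceeds an absolute constant, Lemma 5(b) gives a ratio of at least $(H/160)\ln k$ with probability at least $1/2$. Lemma 5(a) covers the remaining values of $k$. □

## 3 Analysis of SampAlg: matching upper bounds

We say that $D$ has *first-hit constant* $F$ if the following hold for every finite multiset $A$.

- A uniformly random $p\in A$ satisfies $\mathbf{Exp}[\phi_{\{p\}}(A)]\le F\Delta_1(A)$.
- For every $C$ with $\phi_C(A)>0$, a point $p\in A$ drawn with probability $D(p,C)/\phi_C(A)$ satisfies $\mathbf{Exp}[\phi_{C\cup\{p\}}(A)]\le F\Delta_1(A)$.

**Theorem 2.** *A distance measure that satisfies Definitions 1–3 has first-hit constant $16K$. For any distance measure with first-hit constant $F$, **SampAlg** has the following guarantees.*

1. *On $4F$-separable data, it gives a $2F$-approximation with probability at least $1/(2k)$.*
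2. *On all data, it gives a $4F$-approximation with probability at least $4^{-k}$.*
3. *On all data, its expected ratio is at most $F(\ln k+2)$.*

We use the calculation of [4, Lemma 3.2] and [9, Lemma 2] in the following form. For a function $\Gamma$ of two points, write $\langle\Gamma\rangle=\frac1{|A|}\sum_{p,q\in A}\Gamma(p,q)$. The expected cost of a uniformly random center is $\langle D\rangle$.

**Lemma 6.** *Suppose that $D(p,z)\le\Gamma(p,q)+\eta\,D(q,z)$ for all $p,q,z$, where $\Gamma,\eta\ge0$. Then the weighted draw above satisfies $\mathbf{Exp}[\phi_{C\cup\{p\}}(A)]\le\langle\Gamma\rangle+\eta\langle D\rangle$.*

*Proof.* Put $\Phi=\phi_C(A)$. Averaging $D(p,C)\le\Gamma(p,q)+\eta D(q,C)$ over $q\in A$ gives
$$\frac{D(p,C)}{\Phi}\le\frac{1}{|A|\Phi}\sum_{q}\Gamma(p,q)+\frac{\eta}{|A|}.$$
The cost after choosing $p$ is at most $\Phi$, and also at most $\sum_qD(q,p)$. Use the first bound with the first summand and the second bound with the second, and sum over $p$. □

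*Proof of Theorem 2.* The Centroid property gives
$$\langle D\rangle=\Delta_1(A)+\sum_{q\in A}D(m(A),q)\le(1+L)\Delta_1(A). \tag{7}$$
So Lemma 6 with $\Gamma=B\cdot D$ and $\eta=B$ gives the first-hit constant $4LB$. By Lemma 1, we may replace $B$ by $3L^2$, or $L$ by $4B^2$. The best of these three bounds is at most $16K$.

*Part 1.* Let $A_1,\dots,A_k$ be the optimal clusters, and put $\Delta=\Delta_k(P)$. Consider an auxiliary process that behaves like **SampAlg** but restricts every draw to the clusters that contain no center yet. If these have total cost zero, it takes any of their points. Let $Y$ be the sum, over all clusters, of the cost of the cluster just after it receives its center. Then $\mathbf{Exp}[Y]\le F\Delta$, so $Y\le2F\Delta$ with probability at least $1/2$.

Fix a run with $Y\le2F\Delta$, and let $C_i$ be its first $i<k$ centers. The touched clusters cost at most $2F\Delta$ in total. Let $A_s$ be an untouched cluster. Adding to $C_i$ the optimal centers of the other untouched clusters gives at most $k-1$ centers. Therefore
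$$(1+4F)\Delta\le\Delta_{k-1}(P)\le2F\Delta+\Delta+\phi_{C_i}(A_s).$$
So each untouched cluster costs at least $2F\Delta$, and together they carry at least a $\frac{k-i}{k-i+1}$ share of the cost.

The probability of this run under **SampAlg** equals its probability under the auxiliary process times the product of these shares. That product is at least $1/k$, and the final cost of the run is at most $Y$. Summing over all such runs proves part 1.

*Part 2.* This is the argument of [9, Theorem 2]. Call $A_j$ covered if its cost is at most $2F\Delta_1(A_j)$. The first step covers a cluster with probability at least $1/2$. While the total cost exceeds $4F\Delta$, the uncovered clusters carry at least half of it, so the next step covers a new cluster with probability at least $1/4$. After $k$ such steps all clusters are covered.

*Part 3.* The proof of [4, Theorem 3.1] uses the distance only through the two first-hit bounds. It gives $F(\ln k+2)$ when their constant $8$ is replaced by $F$. □

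## 4 Analysis of SampAlg without the Centroid property

The proof of Theorem 2 used the Centroid property only to bound $F$. The $\Omega(1/k)$ guarantee therefore holds without it, with a different constant that is again optimal.

**Theorem 3.** *A distance measure that satisfies Definitions 1 and 2 has first-hit constant $4LB^2$. Conversely, all three parts of Theorem 1 hold with $LB^2$ in place of $K$, for distance measures on finite domains that satisfy Definitions 1 and 2.*

*Proof.* Passing through the optimal center of $A$ gives $\langle D\rangle\le B(1+L)\Delta_1(A)$. Lemma 6 then gives the first statement.

For the converse it suffices to construct stars. The domain consists of the groups $\{h\}$ and $\{x_i,y_i,o_i\}$ for $1\le i\le M$. The points $o_i$ are not data points. Fix $R\ge LB/2$. Let $d=R$ between different groups, and inside group $i$ let
$$d(x_i,y_i)=d(x_i,o_i)=\tfrac12,\qquad d(y_i,x_i)=d(o_i,x_i)=\tfrac L2,\qquad d(y_i,o_i)=d(o_i,y_i)=\tfrac1{2B}.$$
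Then $d$ satisfies the exact triangle inequality and has asymmetry $L$.

Let $D=B\cdot d$, in both directions, on every pair $\{x_i,q\}$ with $q\ne o_i$. Let $D=d$ on all other pairs. The asymmetry is still $L$. Since $d\le D\le B\cdot d$, the triangle constant is at most $B$.

Here $a=LB/2$ and $S=BR$. For a rational $n\in[\delta B/2,\delta B]$, conditions (S1)–(S3) hold and $H=\Theta(LB^2)$. The centers $h,o_1,\dots,o_M$ cost at most $M$. Any $k-1$ centers miss some group, so $\Delta_{k-1}\ge nR\ge\delta U/4$. This gives (S4).

When $R=a$ we have $U\le4H/\delta$, so increasing $R$ produces every $U\ge H/c_1$. The proof of Theorem 1 now applies unchanged. □

## 5 Analysis of SampAlg for $\mu$-similar Bregman divergences

A Bregman divergence is *$\mu$-similar* if it lies between $\mu$ times a squared Mahalanobis distance and that distance. Put $\kappa=1/\mu$. After a linear change of coordinates, the condition reads $\|p-q\|^2\le D(p,q)\le\kappa\|p-q\|^2$.

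**Theorem 4.** *A Bregman divergence that is $\mu$-similar on all of $\mathbb R^d$ has first-hit constant $8\mu^{-3/4}$. Its expected ratio is therefore at most $8\mu^{-3/4}(\ln k+2)$. Conversely, for all $0<\mu\le1$ and $k\ge2$, some such divergence on $\mathbb R^{k-1}$ has an instance with expected ratio $\Omega(\mu^{-3/4}\log k)$.*

*If the divergence is $\mu$-similar only on an open convex domain, where its generator is twice continuously differentiable, then it has first-hit constant $10\mu^{-3/4}\sqrt{\ln(1+1/\mu)}$.*

*Proof.* Let $f$ be the generator. We first show that the asymmetry is at most $\sqrt\kappa$. Let $\psi$ be the second derivative of $t\mapsto f(p+t(q-p))$. Almost everywhere it lies in $[\psi_0,\kappa\psi_0]$, where $\psi_0=2\|p-q\|^2$. We have $D(p,q)=\int_0^1t\psi$ and $D(q,p)=\int_0^1(1-t)\psi$. With $t_0=1/(1+\sqrt\kappa)$,
$$D(q,p)-\sqrt\kappa\,D(p,q)=\int_0^1\Big(1-\frac t{t_0}\Big)\psi(t)\,dt\le\psi_0\Big(\frac{\kappa t_0}2-\frac{(1-t_0)^2}{2t_0}\Big)=0.$$
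So (7) gives $\langle D\rangle\le(1+\sqrt\kappa)\Delta_1(A)$.

On $\mathbb R^d$, the bound $0\le D(p,q)\le\kappa\|p-q\|^2$ implies $\|\nabla f(q)-\nabla f(z)\|^2\le4\kappa D(q,z)$ [13, Theorem 2.1.5]. Hence
$$\begin{aligned}D(p,z)-D(p,q)-D(q,z)&=(p-q)\cdot(\nabla f(q)-\nabla f(z))\\&\le2\|p-q\|\sqrt{\kappa D(q,z)}\ \le\ \kappa^{3/4}\|p-q\|^2+\kappa^{1/4}D(q,z).\end{aligned} \tag{8}$$
Also $\frac1{|A|}\sum_{p,q}\|p-q\|^2=2\sum_p\|p-m(A)\|^2\le2\Delta_1(A)$. Lemma 6 now gives the first-hit constant
$$2\kappa^{3/4}+(2+\kappa^{1/4})(1+\sqrt\kappa)\le8\kappa^{3/4}.$$

On an open convex domain, take $\psi$ along the segment from $q$ to $z$. The Cauchy–Schwarz inequality for the Hessian bounds the inner product in (8) by $\sqrt{2\kappa}\,\|p-q\|\int_0^1\sqrt\psi$. A second application gives
$$\Big(\int_0^1\sqrt\psi\Big)^2\le\int_0^1(t+\mu)\psi(t)\,dt\cdot\int_0^1\frac{dt}{t+\mu}\le3D(q,z)\ln(1+\kappa).$$
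So (8), and with it the first-hit constant, loses a factor of at most $\sqrt{1.5\ln(1+\kappa)}$.

For the lower bound we use the layout of the Euclidean hub instance in [16], with a different divergence. In the first coordinate, let the generator have second derivative $2$ on $(0,1-\kappa^{-1/2})$ and $2\kappa$ elsewhere. Use the squared difference in each of the other $N=k-2$ coordinates. On the first axis, put $h=-\kappa^{-1/4}$, $y=0$ and $x=1$. Integration gives
$$D(x,y)\le2,\qquad D(y,x)\ge\sqrt\kappa=D(y,h),\qquad D(x,h)\ge2\kappa^{3/4}.$$
Give $x$ weight $1$ and $y$ weight $\lceil\kappa^{1/4}\rceil$. Put $H=\lceil\kappa^{1/4}\rceil\sqrt\kappa$, so that $\kappa^{3/4}\le H\le D(x,h)$.

Add $N$ single points, each obtained by moving $h$ a distance $\sqrt g$ along one of the other axes. Here $g=H\ln N$ if $N\ge3$, and $g=H$ otherwise. Make $h$ so heavy that it is the first center with probability at least $1/2$, and condition on this event. Using every location except $x$ as a center shows that $\Delta_k\le2$.

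The algorithm chooses all but one of the other $N+2$ locations. The only choice that can change the cost of another location is choosing $y$ before $x$. Consider independent exponential clocks, with rate $D(x,h)$ for $x$, rate $H$ for $y$, and rate $g$ for each single point. Every order of the locations in which $x$ precedes $y$ then has the same probability under the algorithm as under the clocks. The last location in the order is the one left out.

With probability at least $1/2$, the clock of $x$ rings before that of $y$, and the final cost is at least $H$. This settles the case $N\le2$. For $N\ge3$, consider the following independent events.

- The clock of $x$ rings by time $1/(2H)$. This has probability at least $1-e^{-1/2}$.
- The clock of $y$ rings in $(1/(2H),1/H]$. This has probability $e^{-1/2}-e^{-1}$.
- The clock of some single point rings after time $1/H$. This has probability $1-(1-1/N)^N\ge1-1/e$.

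When all three occur, a single point is left out, at cost $H\ln N$. □

## 6 Conclusions and Open Problems

For the distance measures of Jaiswal and Garg [9], the separation that **SampAlg** needs and the factor that it achieves are both of order $\min\{\alpha^{-3},(\alpha\beta)^{-1},\beta^{-3}\}$ in the worst case. Without the Centroid property, both are of order $1/(\alpha\beta^2)$. The following questions remain open.

- The points in Lemma 2 lie on the boundary of the domain. What is the tight bound when the three axioms must hold on all of $\mathbb R^d$?
- Our Bregman instances have dimension proportional to $k$. Do the lower bounds hold in a fixed dimension?
- Is the factor $\sqrt{\ln(1+1/\mu)}$ in Theorem 4 necessary on general convex domains?

## References

1. M. R. Ackermann and J. Blömer. Coresets and approximate clustering for Bregman divergences. In *SODA*, 2009.
2. M. R. Ackermann and J. Blömer. Bregman clustering for separable instances. In *SWAT*, LNCS 6139, pp. 212–223, 2010.
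3. H. Aimar, L. Forzani, and R. Toledano. Balls and quasi-metrics: a space of homogeneous type modeling the real analysis related to the Monge–Ampère equation. *J. Fourier Anal. Appl.* 4, pp. 377–381, 1998.
4. D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. In *SODA*, pp. 1027–1035, 2007.
5. A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, pp. 1705–1749, 2005.
6. A. Bhattacharya, R. Jaiswal, and N. Ailon. A tight lower bound instance for $k$-means++ in constant dimension. arXiv:1401.2912, 2014.
7. T. Brunsch and H. Röglin. A bad instance for $k$-means++. In *TAMC*, pp. 344–352, 2011.
8. L. Forzani and D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Analysis* 57, 2004.
9. R. Jaiswal and N. Garg. Analysis of $k$-means++ for separable data. In *APPROX-RANDOM*, LNCS 7408, pp. 591–602, 2012.
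10. H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
11. S. Kindermann. A note on the approximate symmetry of Bregman distances. *J. Convex Anal.* 26, pp. 991–999, 2019.
12. K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In *NeurIPS*, 2020.
13. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
14. R. Nock, A. K. Menon, and C. S. Ong. A scaled Bregman theorem with applications. arXiv:1607.00360, 2016.
15. R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. In *FOCS*, pp. 165–176, 2006.
16. A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
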